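\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathrsfs,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\begin{center}
\textbf{Limiting Conditional Information and Asymptotic Normality\\ in Response-Adaptive Allocation Designs}\\[4pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In a response-adaptive allocation design the treatment sample sizes are random and informative. Lane (2019) studied the maximum likelihood estimate conditional on these sample sizes and left its asymptotic normality open. Normality is proved here for every allocation rule that is continuously differentiable at an interior limiting allocation, with no restriction on its eigenvalues, and for the success driven design. The relative conditional information converges to an explicit constant matrix that does not exceed the identity. For the randomized play the winner rule the exact order of the information loss is found at every parameter value. It is $1$, $1/\log n$ or $n^{3-2(p_1+p_2)}$ according as $p_1+p_2$ is below, at or above $3/2$. Parameter values at which conditioning gains information with non-vanishing probability exist if and only if the urn starts with fewer balls of each type than are added per response. Finally, the limiting coverage of Lane's conditional bootstrap is obtained.
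\end{abstract}

\section{Introduction}

A response-adaptive allocation design uses the responses observed so far to choose the probabilities with which the next subject is assigned. The standard example is the randomized play the winner rule RPW$(\alpha,\beta)$ [Wei and Durham (1978)]. Treatments are drawn, with replacement, from an urn that starts with $\alpha$ balls of each of two types. A success adds $\beta$ balls of the type drawn and a failure adds $\beta$ balls of the other type. The final vector $N$ of treatment sample sizes is not ancillary, and whether to condition on it has been debated since Wei et al.\ (1990).

Lane (2019) expressed the conditional information through the relative efficiency $\Var[Z|N]$, where $Z$ is the standardized unconditional maximum likelihood estimate (UMLE). His large sample result, his Theorem 3, asserts that the conditional maximum likelihood estimate (CMLE) is consistent and that its variance is asymptotically the inverse of the conditional information. Three questions were left open. The first is whether the CMLE is asymptotically normal, which was supported only by simulation. The second is the limit of $\Var[Z|N]$. Exact calculations for $n\le100$ suggested a non-degenerate limit law, with a persistent chance that conditioning increases information; this would rule out the classical theory of Andersen (1970). The third is whether conditional information is connected with the phase transition of the RPW rule at $p_1+p_2=3/2$.

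This paper answers all three. For a general class of smooth designs, and for all three of Lane's examples at every parameter value, $\Var[Z|N]$ converges to an explicit constant matrix $R\le I_K$ and the CMLE is asymptotically normal conditionally on $N$. For the RPW rule, $R=I_2$ exactly when $p_1+p_2\ge3/2$. Above the transition the next term is random and is given by the curvature of the logarithm of a non-normal limit density. Its sign decides whether information is gained or lost.

Unconditional limit theorems for these designs are well developed [Smythe and Rosenberger (1995), Hu and Zhang (2004), Janson (2004), Zhang (2016), May and Flournoy (2009)]. They do not settle the questions above, because conditioning does not commute with weak convergence [Sweeting (1989)]. Marschner (2021) decomposes the information in an adaptive experiment into design and outcome components. Chen and Andrews (2023) obtain conditional asymptotics with a bounded number of batches, conditioning on the assignment probabilities. The closest probabilistic work concerns the elephant random walk, a special case of the RPW urn. Its non-normal limit has a positive smooth density [Gu\'erin, Laulin and Raschel (2026)] which is entire [Pemmasani (2026)]. Log-concavity of this density is studied by Gu\'erin et al.\ (2025) and by Trinas and Valle (2026), who also prove a local limit theorem at a fixed parameter value. The present problem requires a local limit theorem that can be differentiated twice in the success probabilities.

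Section \ref{sec:pre} states the conditions. Section \ref{sec:info} gives the limit of the relative efficiency and its behavior at and above the phase transition. Section \ref{sec:inf} treats the CMLE and confidence intervals. Proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}

Subject $i$ receives one of $K$ treatments, recorded by the indicator vector $T(i)$, and has a binary response. Let $N_k(i)$ and $S_k(i)$ count the assignments and successes on treatment $k$ among the first $i$ subjects, and let $\hat p_k(i)=S_k(i)/N_k(i)$. The argument is dropped when $i=n$. Let $\mathscr F(i)$ be the history of the first $i$ subjects and $\pi_i=\E[T(i)|\mathscr F(i-1)]$. The following is assumed throughout.

\begin{condition}\label{C1}
The sample size $n$ is non-random and $K$ is fixed. The rule giving $\pi_i$ from the history depends on neither $p$ nor $n$. Given the past and an assignment to treatment $k$, a response is a success with probability $p_k=1-q_k\in(0,1)$.
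\end{condition}

The UMLE is $\hat p$. Put
\[
\Lambda_N=\diag\{N_k/(p_kq_k)\},\qquad Z=\Lambda_N^{1/2}(\hat p-p).
\]
In every design for which a limit is taken below, $\min_kN_k\to\infty$ almost surely, so the event that some $N_k=0$ can be ignored. Allocation vectors are identified with their first $K-1$ coordinates when convenient.

\begin{condition}\label{C2}\mbox{}
\begin{enumerate}
\item $N(n)/n\to\nu$ almost surely, where $\nu$ is non-random and $\nu_1,\dots,\nu_K>0$.
\item For a function $g(x,p')$ that is continuously differentiable near $(\nu,p)$,
\[
\pi_{i+1}=g\{N(i)/i,\hat p(i)\}+o(i^{-1/2})\quad\text{almost surely}.
\]
\end{enumerate}
\end{condition}

The remainder allows a finite start-up phase, bounded batches, bounded delays and the usual shrinkage of $\hat p$. With derivatives taken at $(\nu,p)$, define
\[
A=\frac{\partial g}{\partial x},\qquad
B=\frac{\partial g}{\partial p'}\,\diag\{(p_kq_k/\nu_k)^{1/2}\},\qquad
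V=(\nu_k\delta_{kl}-\nu_k\nu_l)_{k,l<K}.
\]
Thus $A$ and $V$ are square of order $K-1$, $V$ is positive definite, and $B$ is $(K-1)\times K$. Nothing is assumed about the eigenvalues of $A$.

\subsection{Illustrative Examples}

The RPW rule satisfies Condition \ref{C2} with $g(x,p')=xp_1'+(1-x)(1-p_2')$ and $\nu_1=q_2/(q_1+q_2)$ [Wei and Durham (1978)]. Here $A$ is the scalar
\[
\lambda=p_1+p_2-1 .
\]
The Neyman allocation design (NAD) assigns treatment $k$ with probability proportional to an estimate of $(p_kq_k)^{1/2}$ based on $(S_k+1/2)/(N_k+1)$. It satisfies Condition \ref{C2} with $A=0$ [Melfi, Page and Geraldes (2001)]. The doubly adaptive biased coin designs of Hu and Zhang (2004), with smooth allocation function and target, give examples for every $K$.

The success driven design (SDD) [Durham, Flournoy and Li (1998)] assigns treatment $k$ with probability proportional to $\alpha+\beta S_k(i)$. Its limiting allocation is random or on the boundary, so it is treated separately, for any $K$.

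Lane's Theorem 3 assumes only convergence of $N/n$ and $\hat p$, but some further condition is necessary. Consider the deterministic play the winner rule [Zelen (1969)] started on treatment 1, for which both convergences hold. The number of failures on treatment 1 minus the number on treatment 2 is always $0$ or $1$. Given $N$ with $N_1,N_2\ge1$, both values have positive probability. The conditional likelihood equations set this difference equal to its conditional mean, which is impossible. So the conditional likelihood has no maximum in $(0,1)^2$.

\section{Information}\label{sec:info}

\subsection{Conditional Information}

Let $L_c$ be the likelihood of $S$ given $N$. Write $I_{S|N}$ for the conditional variance of its score and $J_{S|N}$ for the negative Hessian of $\log L_c$. Given $N$, define $p(h)$ for $h\in\mathbb R^K$ by
\[
\mathrm{logit}\,p_k(h)=\mathrm{logit}\,p_k+h_k(N_kp_kq_k)^{-1/2}.
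\]
The full likelihood is proportional to $\prod_kp_k^{S_k}q_k^{N_k-S_k}$. Hence the conditional model is an exponential family:
\begin{equation}\label{eq:fam}
\log\frac{L_c\{p(h)\}}{L_c(p)}=h^TZ-\kappa_n(h),\qquad \kappa_n(h)=\log\E[e^{h^TZ}|N].
\end{equation}
In particular $\nabla^2\kappa_n(0)=\Var[Z|N]=\Lambda_N^{-1/2}I_{S|N}(p)\Lambda_N^{-1/2}$, which is the first formula in Lane's Theorem 1.

\subsection{Relative Information}

Let $\Pi$ be the spectral projection of $A$ for the eigenvalues with real part less than $1/2$. With $s^{-A}=\exp(-A\log s)$, define
\begin{equation}\label{eq:R}
\begin{gathered}
G=\int_0^1s^{-A}\Pi B\,ds,\qquad
\Sigma=\int_0^1s^{-A}(\Pi V\Pi^T+GG^T)(s^{-A})^Tds,\\
R=(I_K+G^T\Sigma^+G)^{-1},
\end{gathered}
\end{equation}
where $\Sigma^+$ is the Moore--Penrose inverse. The range of $\Sigma$ is the range of $\Pi$. Therefore $0<R\le I_K$ in the Loewner order, and $R=I_K$ if and only if $\Pi B=0$.

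\begin{theorem}\label{thm:info}
Suppose that Condition \ref{C2} holds and $R$ is given by \eqref{eq:R}, or that the design is the SDD and $R=I_K$. There are functions $\mu_n$ of $N$ such that $\mu_n$ and $Z-\mu_n$ converge jointly in distribution to independent $\mathcal N(0,I_K-R)$ and $\mathcal N(0,R)$ vectors, and
\begin{equation}\label{eq:kappa}
\kappa_n(h)-h^T\mu_n-\tfrac12h^TRh\to0
\end{equation}
in probability, uniformly on compact sets and together with all derivatives in $h$. In particular,
\[
\Var[Z|N]\to R\quad\text{in probability}.
\]
\end{theorem}

So the relative efficiency has a constant limit, and to first order conditioning never increases information. Only the components of $N$ that fluctuate on the scale $\sqrt n$ contribute to the loss. Components with larger fluctuations are asymptotically ancillary.

\subsubsection{Examples}

For $K=2$, $A$ is a scalar. If $A\ge1/2$ then $R=I_2$. Otherwise $G=B/(1-A)$ and
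\begin{equation}\label{eq:two}
R=I_2-\frac{G^TG}{\sigma^2},\qquad \sigma^2=|G|^2+\frac{\nu_1\nu_2+|G|^2}{1-2A}.
\end{equation}
For the NAD with $p_1=p_2$ and $d=1-2p_1$, this gives $\mathrm{Tr}(I_2-R)=d^2/(1+d^2)$. For the RPW rule,
\begin{equation}\label{eq:G}
G^T=\Big(\nu_1\nu_2\frac{1+\lambda}{1-\lambda}\Big)^{1/2}e,\qquad
e=\frac{(\sqrt{p_1},-\sqrt{p_2})^T}{\sqrt{p_1+p_2}}.
\end{equation}
Table \ref{tab} lists the limits for the nine cases in Lane's Figure 1. The spread in those histograms is a finite sample effect.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
$p_1=p_2$&0.5&0.7&0.9\\
\midrule
RPW&0.833&0.939&1\\
SDD&1&1&1\\
NAD&1&0.931&0.805\\
\bottomrule
\end{tabular}
\caption{The limit in probability of $\mathrm{Tr}\,\Var[Z|N]/2$.}\label{tab}
\end{table}

\subsection{The Phase Transition of the RPW Rule}

When $R=I_2$, Theorem \ref{thm:info} does not say on which side of the identity $\Var[Z|N]$ lies. The next theorem supplies the missing term. Following Lane, conditioning is said to gain information when $\mathrm{Tr}\,\Var[Z|N]\ge2$. This event contains the event of a gain in the Loewner order.

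\begin{theorem}\label{thm:rpw}
Consider RPW$(\alpha,\beta)$ with $\alpha,\beta>0$, and let $\mathcal L_n=I_2-\Var[Z|N]$.
\begin{enumerate}
\item If $\lambda<1/2$ then, in probability,
\[
\mathcal L_n\to\frac{(1+\lambda)(1-2\lambda)}{(1-\lambda)(3+2\lambda)}\,ee^T .
\]
\item If $\lambda=1/2$ then $(\log n)\mathcal L_n\to\frac34ee^T$ in probability.
\item If $\lambda>1/2$ then the almost sure limit $W$ of $(N_1-n\nu_1)/n^\lambda$ has a positive real analytic density $f$, and almost surely
\[
n^{2\lambda-1}\mathcal L_n\to-\nu_1\nu_2\frac{1+\lambda}{1-\lambda}\,(\log f)''(W)\,ee^T\ne0 .
\]
\item The probability of a gain tends to $0$ if $\lambda\le1/2$, and to $P\{(\log f)''(W)>0\}$ if $\lambda>1/2$. If $\alpha\ge\beta$ this limit is zero for every $p$. If $\alpha<\beta$ it is positive for all $p$ sufficiently close to $(1,1)$.
\end{enumerate}
\end{theorem}

The coefficient in part 1 is largest at $\lambda=-1/4$, where it is $9/25$. By part 4, the gains that Lane observed for RPW$(1,1)$ disappear as $n$ grows. Persistent gains do occur for lighter initial urns, although their size tends to zero.

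\section{Conditional Inference}\label{sec:inf}

\subsection{Estimation}

The CMLE $\tilde p$ is the maximizer of $L_c$ over $(0,1)^K$, and is defined arbitrarily when there is no unique maximizer. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{thm:cmle}
Under the assumptions of Theorem \ref{thm:info}, $L_c$ has a unique maximizer with probability tending to one, and
\begin{equation}\label{eq:cmle}
\Lambda_N^{1/2}(\tilde p-p)=R^{-1}(Z-\mu_n)+o_p(1)\ \Rightarrow\ \mathcal N(0,R^{-1}).
\end{equation}
Let $H$ be $I_{S|N}$ or $J_{S|N}$, evaluated at $p$, $\hat p$ or $\tilde p$. Then
\[
\sup_{x\in\mathbb R^K}\Big|P\{H^{1/2}(\tilde p-p)\le x\,|\,N\}-\prod_{k}\Phi(x_k)\Big|\to0\quad\text{in probability}.
\]
\end{theorem}

This is the normality that Lane conjectured, and it holds conditionally as well as unconditionally. Under Condition \ref{C2} the UMLE has conditional bias $\mu_n$ in standard units. The CMLE removes this bias at the cost of the additional covariance $R^{-1}-I_K=G^T\Sigma^+G$.

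\subsection{Confidence Intervals}

Fix $z>0$ and the nominal level $2\Phi(z)-1$. Lane's conditional bootstrap interval for $p_k$ is formed as follows. Take the $\Phi(-z)$ and $\Phi(z)$ quantiles of the law of $S_k$ given $N$ under $\hat p$. Substitute each for the observed $S_k$, keep the other data fixed, and recompute $\tilde p_k$. The quantiles are taken here to be exact, that is, free of simulation error.

\begin{theorem}\label{thm:ci}
Under the assumptions of Theorem \ref{thm:info}, the conditional coverage of $\tilde p_k\pm z\{(H^{-1})_{kk}\}^{1/2}$ given $N$ tends in probability to $2\Phi(z)-1$. The unconditional coverage of the conditional bootstrap interval tends to $2\Phi(z/\sqrt{\omega_k})-1$, where
\[
\omega_k=1-\frac1{R_{kk}}\Big\{(R^2)_{kk}-\frac{2R_{kk}-1}{(R^{-1})_{kk}}\Big\}.
\]
If $R_{kk}=1$ then $\omega_k=1$, and otherwise $0<\omega_k<1$.
\end{theorem}

The bootstrap interval is therefore asymptotically conservative, rather than exact, whenever information about $p_k$ is lost. For the RPW rule at $p_1=p_2=1/2$, $\omega_k=58/75$, and a nominal $95\%$ interval has limiting coverage $97.4\%$.

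\section{Discussion}

For smooth designs and the SDD, inference conditional on the sample sizes has a complete first order theory, governed by one matrix $R$. The CMLE is asymptotically normal and conditional Wald intervals are valid. Conditioning costs nothing to first order when $R=I_K$, which includes the RPW rule with $p_1+p_2\ge3/2$. These limits are consistent with the small sample advantages reported by Lane, since the rates in Theorem \ref{thm:rpw} are slow.

The results are pointwise in $p$, and they do not cover discontinuous allocation rules. Theorem \ref{thm:cmle} concerns distributions. Convergence of the moments of the normalized CMLE is not claimed, since at each $n$ the maximizer fails to exist with positive probability.

\appendix

\section{Proof of Theorem \ref{thm:info}}

Below, $c$ and $C$ are positive constants that may change from line to line. The first lemma reduces the theorem to a weak limit.

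\begin{lemma}\label{lem:up}
Suppose $\log(N_k/c_{nk})=O_p(1)$ for constants $c_{nk}\to\infty$. Suppose also that $\mu_n=O_p(1)$ is a function of $N$ and that, for each $t$,
\begin{equation}\label{eq:cf}
\E[e^{\ii t^T(Z-\mu_n)}|N]\to e^{-t^TRt/2}\quad\text{in probability}.
\end{equation}
Then \eqref{eq:kappa} holds in the stated sense.
\end{lemma}

\noindent Proof. Hoeffding's lemma and successive conditioning give, for real $y$,
\[
\E\exp\{y(S_k-p_kN_k)/\sqrt{c_{nk}}-y^2N_k/(8c_{nk})\}\le1 .
\]
By the Markov and H\"older inequalities, $\E[e^{y|Z-\mu_n|}|N]=O_p(1)$ for every $y$. By \eqref{eq:cf}, the conditional law of $Z-\mu_n$ converges weakly, in probability, to $\mathcal N(0,R)$. On a set of laws with a common bound on $\int e^{2y|x|}$, weak convergence implies uniform convergence on $|h|\le y$ of the moment generating function and of each of its derivatives. Taking logarithms gives the result. \hfill$\square$

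\subsection{Designs satisfying Condition \ref{C2}}

The plan is to split $Z$ into a part that $N$ determines and a part that is asymptotically independent of $N$.

Let $L_i=\sum_{j\le i}\{T(j)-\pi_j\}\in\mathbb R^{K-1}$, and let $M_i\in\mathbb R^K$ have coordinates $\{S_k(i)-p_kN_k(i)\}/(\nu_kp_kq_k)^{1/2}$. Both are martingales with bounded increments. The strong law gives $\hat p(i)\to p$ and $\pi_i\to g(\nu,p)=\nu$ almost surely. Put
\[
\bar g(x,y)=g\big(x,\{p_k+(\nu_kp_kq_k)^{1/2}y_k/x_k\}_k\big).
\]
Its derivative at $(\nu,0)$ is $(A,B)$. Given $\eta>0$, compose the remainder $\bar g(x,y)-\nu-A(x-\nu)-By$ with the nearest point projection onto a small ball about $(\nu,0)$. This makes the remainder $\eta$-Lipschitz everywhere, and it remains true that
\begin{equation}\label{eq:rec}
\pi_{i+1}=\bar g\{N(i)/i,M_i/i\}+o(i^{-1/2})\quad\text{almost surely}.
\end{equation}

Let $\xi_i$ be the $i$th increment of $(L,M)$. Generate the assignments from independent uniform variables and the responses from independent potential responses. Let $\xi_i^*$ be obtained from the same variables with $\nu$ in place of $\pi_i$. The $\xi_i^*$ are i.i.d.\ with mean zero and covariance $\Omega=\diag(V,I_K)$. Also $\xi_i-\xi_i^*$ are martingale differences with $\E|\xi_i-\xi_i^*|^2\to0$.

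Let $\mathcal H$ be the Hilbert space of row vector functions on $(0,1)$ with $\langle v,w\rangle=\int_0^1v\Omega w^T$. The same notation is used for matrices with rows in $\mathcal H$. Define
\[
\mathcal J_n(v)=\sqrt n\sum_{i\le n}\Big(\int_{(i-1)/n}^{i/n}v\Big)\xi_i,
\]
and define $\mathcal J_n^*$ likewise from $\xi_i^*$. Orthogonality of increments and the Lindeberg theorem give
\begin{equation}\label{eq:J}
\E|\mathcal J_n(v)|^2\le C\|v\|^2,\qquad \mathcal J_n(v)-\mathcal J_n^*(v)=o_p(1),\qquad \mathcal J_n^*(v)\Rightarrow\mathcal N(0,\langle v,v\rangle).
\end{equation}
Finally, put
\[
z_0=(0,I_K),\qquad u(s)=\Big(s^{-A},\ \int_s^1r^{-A}B\,\frac{dr}r\Big).
\]
Then $Z=\mathcal J_n(z_0)+o_p(1)$. A combination $a^Tu$ of the rows of $u$ lies in $\mathcal H$ if and only if $a^T=a^T\Pi$, as the Jordan form of $A$ shows.

\medskip\noindent\textit{Step 1: a projection in $\mathcal H$.}
Let $F(s)=\int_s^1r^{-A}\Pi B\,dr/r$ and $F_1(s)=\int_s^1r^{-A}G\,dr/r$. By Fubini's theorem, $\langle\Pi u,z_0\rangle=\int_0^1F=G$. Since $\Pi B=(I-A)G$, we have $F-G=F_1-s^{-A}G$. Integration by parts gives
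\[
\int_0^1F_1F_1^T=\int_0^1\{F_1(s^{-A}G)^T+s^{-A}GF_1^T\}.
\]
Hence $\int_0^1(F-G)(F-G)^T=\int_0^1s^{-A}GG^T(s^{-A})^T$, and so $\langle\Pi u,\Pi u\rangle=\Sigma+GG^T$. The residual from projecting the rows of $z_0$ on the row span of $\Pi u$ is thus
\[
z_\perp=z_0-G^T(\Sigma+GG^T)^+\Pi u .
\]
The Woodbury identity, applied on the range of $\Pi$, gives $\langle z_\perp,z_\perp\rangle=R$.

For $0<\varepsilon<1/2$ and $0\le\delta<1/4$, let $u_{\varepsilon,\delta}(s)=u\{s/(1-\delta)\}1_{(\varepsilon,1-\delta)}(s)$. Let $z_{\varepsilon,\delta}$ be the residual from projecting the rows of $z_01_{(\varepsilon,1-\delta)}$ on the row span of $u_{\varepsilon,\delta}$. We claim that
\begin{equation}\label{eq:proj}
\lim_{\varepsilon\to0}\lim_{\delta\to0}z_{\varepsilon,\delta}=z_\perp\quad\text{in }\mathcal H .
\end{equation}
The inner limit is $z_{\varepsilon,0}$, because the rows of $u_{\varepsilon,0}$ are linearly independent. Let $v$ be a row of $z_0$, with projection $v_\varepsilon=a_\varepsilon^Tu_{\varepsilon,0}$. Since $\|v_\varepsilon\|\le\|v\|$, restriction to $(1/2,1)$ shows that $a_\varepsilon$ is bounded. If $a_\varepsilon\to a$ along a subsequence, then $a^Tu\in\mathcal H$ by Fatou's lemma, and $v_\varepsilon\to a^Tu$ weakly. For $w$ in the row span of $\Pi u$ we have $\langle v-v_\varepsilon,w1_{(\varepsilon,1)}\rangle=0$, and so $\langle v-a^Tu,w\rangle=0$. Thus $a^Tu$ is the projection of $v$ on that span. The convergence is strong, since $\|v_\varepsilon\|^2=\langle v,v_\varepsilon\rangle\to\|a^Tu\|^2$. This proves \eqref{eq:proj}.

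\medskip\noindent\textit{Step 2: $N$ determines $\mathcal J_n(\Pi u)$.}
Choose $0<\gamma_1<\gamma<\gamma_2<1/2$ so that the eigenvalues of $A$ on the range of $\Pi$ have real part below $\gamma_1$. For $j\le i$ let $\Psi(i,j)=\prod_{l=j}^{i-1}(I+A/l)$. Then $|\Psi(i,j)\Pi|\le C(i/j)^{\gamma_1}$. On the range of $I-\Pi$, $\Psi(i,j)$ has an inverse of norm at most $C(j/i)^{\gamma_2}$. For sequences $x=(x_i)_{i\le n}$ put
\[
\|x\|_*=\max_{1\le i\le n}n^{-1/2}(n/i)^\gamma|x_i|,\qquad(\mathcal Sx)_i=\sum_{1\le j<i}x_j/j .
\]
Then $\|\mathcal Sx\|_*\le C\|x\|_*$. Doob's inequality on dyadic blocks gives $\|L\|_*+\|M\|_*=O_p(1)$.

Suppose $x=y+A\mathcal Sx$. Then $v=x-y$ satisfies $v_1=0$ and $v_{i+1}=(I+A/i)v_i+Ay_i/i$. Solve for $\Pi v$ forwards from $1$ and for $(I-\Pi)v$ backwards from $n$. The bounds
\[
\sum_{j<i}(i/j)^{\gamma_1}j^{\gamma-1}\le Ci^\gamma,\qquad\sum_{j\ge i}(i/j)^{\gamma_2}j^{\gamma-1}\le Ci^\gamma
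\]
show that, with $C$ free of $n$,
\begin{equation}\label{eq:lin}
\|\Pi x\|_*\le C\|y\|_*,\qquad\text{and}\qquad\|x\|_*\le C\|y\|_*\ \text{ if }x_n=0 .
\end{equation}

Now take $y=L+B\mathcal SM$. The solution $x$ has
\begin{equation}\label{eq:sol}
x_n=\sum_{i\le n}\Big(\Psi(n,i),\ \sum_{j=i}^{n-1}\Psi(n,j+1)B/j\Big)\xi_i .
\end{equation}
The coefficient at $i=\lceil ns\rceil$ tends to $u(s)$, and after multiplication by $\Pi$ it is bounded by $Cs^{-\gamma_1}$. Dominated convergence and \eqref{eq:J} give $n^{-1/2}\Pi x_n=\mathcal J_n(\Pi u)+o_p(1)$.

Let primes denote a second trial which, given $N(n)$, is an independent copy of the first. Each trial separately has the original law. By \eqref{eq:rec}, the sequence $\Delta_i=N(i)-N'(i)$ satisfies
\[
\Delta=y-y'+r+A\mathcal S\Delta,\qquad\|r\|_*\le C\eta(\|\Delta\|_*+\|M-M'\|_*)+o_p(1),
\]
where $C$ does not depend on $\eta$. Since $\Delta_n=0$, the second bound in \eqref{eq:lin} applies. For small $\eta$ it gives $\|\Delta\|_*\le C(\|L-L'\|_*+\|M-M'\|_*)+o_p(1)$. The first bound in \eqref{eq:lin}, applied to $\Delta-(x-x')$, then gives
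\[
n^{-1/2}|\Pi(x_n-x_n')|\le C\|r\|_*\le C\eta(\|L-L'\|_*+\|M-M'\|_*)+o_p(1).
\]
As $\eta$ is arbitrary, $\mathcal J_n(\Pi u)-\mathcal J_n'(\Pi u)=o_p(1)$. By the symmetrization inequality, each coordinate of $\mathcal J_n(\Pi u)$ differs by $o_p(1)$ from its conditional median given $N$. Hence there is a function $\mu_n$ of $N$ with
\begin{equation}\label{eq:split}
\mu_n=\mathcal J_n(z_0-z_\perp)+o_p(1),\qquad Z-\mu_n=\mathcal J_n(z_\perp)+o_p(1).
\end{equation}
With \eqref{eq:J} this gives the joint limit in the theorem.

\medskip\noindent\textit{Step 3: $\mathcal J_n(z_\perp)$ is asymptotically independent of $N$.}
The last $\delta n$ assignments will be used to smooth functions of $N$. Smoothing by a small independent component is a known route to local limit theorems [Penrose and Peres (2011)].

Fix $\varepsilon,\delta>0$ and put $l=\lfloor\varepsilon n\rfloor$ and $m=\lceil(1-\delta)n\rceil$. Define $\mathscr F(l)$-measurable predictions by $\bar N(l)=N(l)$ and
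\[
\bar\pi_{i+1}=\bar g\{\bar N(i)/i,M_l/i\},\qquad\bar N(i+1)=\bar N(i)+\bar\pi_{i+1},\qquad i\ge l .
\]
By \eqref{eq:rec} and Gronwall's inequality, $\max_{l\le i\le n}|N(i)-\bar N(i)|=O_p(\sqrt n)$. Continuous differentiability then gives, uniformly in $l\le i<n$,
\begin{equation}\label{eq:pred}
\pi_{i+1}-\bar\pi_{i+1}=\frac{A\{N(i)-\bar N(i)\}+B(M_i-M_l)}i+o_p(n^{-1/2})=O_p(n^{-1/2}).
\end{equation}
These bounds do not involve $\delta$. Solving the linear recursion as in \eqref{eq:sol},
\begin{equation}\label{eq:X}
X_n:=n^{-1/2}\{N(m)-\bar N(m)\}=\mathcal J_n(u_{\varepsilon,\delta})+o_p(1).
\end{equation}

Consider a modified trial in which each subject $i>m$ is assigned with probabilities $\bar\pi_i$. If some $\bar\pi_i$ has one of its $K$ coordinates below $\min_k\nu_k/2$, use $\nu$ for all these subjects instead. This event is $\mathscr F(l)$-measurable and its probability tends to zero. By \eqref{eq:pred}, the chi-square divergences of $\pi_i$ from the modified probabilities have sum $\delta O_p(1)$ over $m<i\le n$.

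Introduce an intermediate trial that uses $\pi_i$ while the running sum of these divergences, including step $i$, is at most $\sqrt\delta$, and the modified probabilities afterwards. It can be coupled to agree with the original trial unless the sum exceeds $\sqrt\delta$. By the chain rule, its Kullback--Leibler divergence from the modified trial is at most $\sqrt\delta$. By Pinsker's inequality, the total variation distance $d_n$ between the original and modified trials therefore satisfies
\begin{equation}\label{eq:tv}
\lim_{\delta\to0}\limsup_{n\to\infty}d_n=0\quad\text{for each }\varepsilon .
\end{equation}

Given $\mathscr F(m)$, the last $n-m$ assignments of the modified trial are independent, with laws determined by $\mathscr F(l)$. For each $k<K$, each law is a mixture in which a fair choice between treatments $k$ and $K$ has weight at least $c$. A unit shift changes the binomial law with parameters $b$ and $1/2$ by at most $C/\sqrt{b+1}$ in total variation. So a unit shift changes the law of the sum of these assignments by at most $C/\sqrt{n-m}$. Consequently, for any function $\varphi$ with $|\varphi|\le1$, in the modified trial
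\[
\E[\varphi(N)|\mathscr F(m)]=\bar\varphi(X_n).
\]
Here $\bar\varphi$ is an $\mathscr F(l)$-measurable function, bounded by $C$ and Lipschitz with constant $C/\sqrt\delta$, after extension from the lattice to $\mathbb R^{K-1}$.

Write $v=z_{\varepsilon,\delta}$. The variable $\mathcal J_n(v)$ is $\mathscr F(m)$-measurable. By \eqref{eq:J} and \eqref{eq:X}, the pair $(X_n,\mathcal J_n(v))$ is within $o_p(1)$ of $(\mathcal J_n^*(u_{\varepsilon,\delta}),\mathcal J_n^*(v))$. The latter pair is independent of $\mathscr F(l)$. It converges to a pair of independent normal vectors, because $\langle u_{\varepsilon,\delta},v\rangle=0$. Weak convergence is uniform over bounded Lipschitz classes. Hence
\[
\sup_{|\varphi|\le1}\Big|\E\Big[\varphi(N)\big\{e^{\ii t^T\mathcal J_n(v)}-e^{-t^T\langle v,v\rangle t/2}\big\}\Big]\Big|\le4d_n+o(1).
\]
The left side equals $\E\big|\E[e^{\ii t^T\mathcal J_n(v)}|N]-e^{-t^T\langle v,v\rangle t/2}\big|$. Replacing $v$ by $z_\perp$ changes it by at most $C_t\|v-z_\perp\|$. Let $n\to\infty$, then $\delta\to0$, then $\varepsilon\to0$. Equations \eqref{eq:proj}, \eqref{eq:split} and \eqref{eq:tv} give \eqref{eq:cf}, and Lemma \ref{lem:up} with $c_{nk}=n$ completes the proof.

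\subsection{The SDD}

Use the continuous time embedding of Athreya and Karlin (1968). Let $a=\alpha/\beta$. Let $Y$ be an array of independent response sequences, one for each treatment, and let $s_k(j)$ count the successes among the first $j$ responses on treatment $k$. That treatment receives its $(m+1)$th subject at time
\[
\tau_k(m)=\sum_{j=0}^m\frac{\mathcal E_{kj}}{a+s_k(j)},
\]
where the $\mathcal E_{kj}$ are independent standard exponentials. Since $s_k(j)=p_kj+O(j^{2/3})$, the difference $\tau_k(m)-p_k^{-1}\log m$ converges almost surely. It follows that $p_k^{-1}\log N_k-p_1^{-1}\log N_1$ is almost surely bounded in $n$. So is $\log(N_k/c_{nk})$, with $c_{nk}=n^{p_k/\max_jp_j}$.

Given $Y$, the density $f_{k,m}$ of $\tau_k(m)$ is the convolution of the exponential density of rate $a$ with another law. It is therefore bounded by $a$. Moreover, $f_{k,m}(\cdot+p_k^{-1}\log m)$ converges in $L^1$ to a density $f_k$ that is positive on a right half-line.

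Let $m=(m_1,\dots,m_K)$ have sum $n$, and put $d_k=a+s_k(m_k)$. Given $Y$, treatment $k$ has exactly $m_k$ subjects at time $t$ with probability $f_{k,m_k}(t)/d_k$. The probability of visiting a state is its exit rate times its expected occupation time. Thus
\[
P(N=m|Y)=\frac{\sum_kd_k}{\prod_kd_k}\int\prod_kf_{k,m_k}(t)\,dt .
\]
Take any sequence of vectors $m$ with $\min_km_k\to\infty$ along which $p_k^{-1}\log m_k-p_1^{-1}\log m_1\to x_k\in\mathbb R$. Then, almost surely,
\[
D_m:=P(N=m|Y)\frac{\prod_kp_km_k}{\sum_kp_km_k}\ \to\ D:=\int\prod_kf_k(t-x_k)\,dt>0 .
\]
The convergence holds in $L^1$, since the $d_k$ are independent and $m_k/d_k$ is bounded in $L^2$. On $\{N=m\}$, $Z$ equals the vector $Z_m$ of standardized sums of the first $m_k$ responses. The central limit theorem is mixing [R\'enyi (1958)]: $\E[De^{\ii t^TZ_m}]\to\E[D]e^{-|t|^2/2}$ for every integrable function $D$ of $Y$. Therefore
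\[
\E[e^{\ii t^TZ}|N=m]=\E[D_me^{\ii t^TZ_m}]/\E[D_m]\to e^{-|t|^2/2}.
\]
A subsequence argument makes this uniform when the logarithmic differences stay bounded. So \eqref{eq:cf} holds with $\mu_n=0$ and $R=I_K$, and Lemma \ref{lem:up} applies. \hfill$\square$

\section{Proof of Theorem \ref{thm:rpw}}

Part 1 follows from Theorem \ref{thm:info}, \eqref{eq:two} and \eqref{eq:G}. For the rest, write $a=\alpha/\beta$ and $\rho=\rho(p)=q_2/(q_1+q_2)$. Let $\phi_n(u;p)=\E_pe^{\ii uN_1}$. The main task is to bound $\phi_n$ and its derivatives in $p$ at all frequencies.

\subsection{A forest representation}

For $\lambda>0$ the urn can be generated as follows; K\"ursten (2016) gives the analogous representation of the elephant random walk. There are two roots, of weight $a$ and of colors 1 and 2. Each subject is a vertex of weight 1, and chooses a parent among the earlier vertices with probability proportional to weight. Independently it receives the mark ``copy'', ``1'' or ``2'' with probabilities $\lambda$, $q_2$ and $q_1$. Its color is its parent's color if the mark is ``copy'', and is otherwise the mark. The color is the type of the balls added, and the subject's treatment is the color of its parent.

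Call a subject \emph{fresh} if its mark is not ``copy''. The cluster $\mathcal C_j$ consists of $j$ and those descendants reached from $j$ through copy-marked vertices only. Let $w_j$ be the number of subjects whose parent is in $\mathcal C_j$. Clusters of fresh subjects are disjoint, and $N_1$ is the sum of $w_j$ over the first root and the fresh subjects of color 1. Given the forest and the set of fresh subjects, their colors are independent and equal 1 with probability $\rho$. Put
\[
Q(u)=\sum_{j\text{ fresh}}(1-\cos uw_j).
\]
In the next two lemmas the constants are uniform for $p$ in a compact subset of $\{p\in(0,1)^2:\lambda>0\}$.

\begin{lemma}\label{lem:der}
For $n\ge2$, every partial derivative in $p$ of order $r\le3$ satisfies
\[
|\partial^r\phi_n(u;p)|\le C(n|u|+\log n)^r\{\E_pe^{-cQ(u)}\}^{1/2}.
\]
\end{lemma}

\noindent Proof. The function $\phi_n$ is affine in the law of each mark. So, up to sign, $\partial^r\phi_n$ is the sum of $\E[\Delta_Ie^{\ii uN_1}]$ over ordered $r$-tuples $I$ of distinct subjects. Here $\Delta_I$ is a product of $r$ differences, each comparing a specified color mark with ``copy'' at one element of $I$.

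Fix $I$, the forest and the set of fresh subjects. Call a fresh $j$ \emph{free} if $j\notin I$ and no element of $I$ has its parent in $\mathcal C_j$. At most $2r$ fresh subjects are not free. However $I$ is marked, a free $j$ contributes $w_j1\{j\text{ has color }1\}$ to $N_1$, and its color affects no other contribution. Averaging over the free colors thus produces a factor of modulus
\[
\prod_{j\text{ free}}|1-\rho+\rho e^{\ii uw_j}|\le Ce^{-\rho(1-\rho)Q(u)} .
\]

Let $I_0$ be the set of elements of $I$ with no proper descendant in $I$. When the other marks are fixed, each $j\in I_0$ affects $N_1$ only through $w_j1\{j\text{ has color }1\}$. The differences at $I_0$ therefore factorize, and
\[
|\Delta_Ie^{\ii uN_1}|\le2^r\prod_{j\in I_0}|u|w_j .
\]
Every other element of $I$ is an ancestor of an element of $I_0$. It can be chosen in at most $rh_n$ ways, where $h_n$ is the height of the forest. Summing over $I$, with $j$ ranging over all subjects,
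\[
|\partial^r\phi_n|\le C\,\E\Big[\Big(|u|\sum_jw_j+h_n\Big)^re^{-\rho(1-\rho)Q(u)}\Big].
\]

A subject is counted in $w_j$ for at most $1+\ell$ values of $j$, where $\ell$ is the length of the run of copy marks going up from its parent. Since $\ell$ has a geometric tail, $\|\sum_jw_j\|_{L^6}\le Cn$. The mean of $\sum_v\mathrm{weight}(v)2^{\mathrm{depth}(v)}$ is multiplied by $1+2/(2a+i)$ when subject $i+1$ arrives. Hence $\E2^{h_n}\le Cn^2$ and $\|h_n\|_{L^6}\le C\log n$. The Cauchy--Schwarz inequality finishes the proof. \hfill$\square$

\begin{lemma}\label{lem:count}
There are $\varepsilon\in(0,1)$, $c$ and $C$ with the following property. For every $b\ge1$, at least $cnb^{-1/\lambda}$ fresh subjects have $\varepsilon b\le w_j\le b$, except on an event of probability at most $C\exp(-cnb^{-1/\lambda})$.
\end{lemma}

\noindent Proof. Let each vertex give birth in continuous time at a rate equal to its weight, and let $\tau_i$ be the birth time of subject $i$. A cluster of age $s$ has a geometric size with mean $e^{\lambda s}$. Its number $w(s)$ of children is non-decreasing, is at least its size minus one, and has mean at most $e^{\lambda s}/\lambda$. We claim that there is $t\ge3$ with $e^t\asymp b^{1/\lambda}$ such that
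\begin{equation}\label{eq:good}
P\{\varepsilon b\le w(t-2),\ w(t+1)\le b\}\ge c .
\end{equation}
For $b\ge b_0$, take $e^{\lambda t}=\theta b$. The two inequalities fail with probabilities at most $(\varepsilon b+1)e^{2\lambda}/(\theta b)$ and $\theta e^\lambda/\lambda$. Choose $\theta$ small, then $b_0$ large and $\varepsilon\le1/b_0$, so that both are at most $1/4$ and $t\ge3$. For $b<b_0$, take $t=3$ and use $P\{w(1)=w(4)=1\}\ge(1-\lambda)e^{-4}$.

Put $m=\lfloor ne^{-t}\rfloor$. We may assume that $m$ is large, since otherwise the lemma is trivial. The difference $\tau_n-\tau_m$ is a sum of independent exponentials with rates $2a+i$, $m\le i<n$. Its mean is $t+O(1/m)$, and a Chernoff bound gives $P(|\tau_n-\tau_m-t|>1)\le Ce^{-cm}$.

After time $\tau_m$, the first $m$ subjects produce i.i.d.\ families. Call a family good if its first child is born within one time unit, is fresh, and has a cluster satisfying the event in \eqref{eq:good}. At least $cm$ families are good, except with probability $e^{-cm}$. If $|\tau_n-\tau_m-t|\le1$, each of these clusters has age in $[t-2,t+1]$ at time $\tau_n$, and so has $\varepsilon b\le w_j\le b$. \hfill$\square$

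\medskip
Taking $b=\pi/|u|$ in Lemma \ref{lem:count} gives
\begin{equation}\label{eq:decay}
\E_pe^{-cQ(u)}\le C\exp(-c'n|u|^{1/\lambda}),\qquad|u|\le\pi .
\end{equation}

\subsection{Parts 2 and 3}

Fix $p$ with $\lambda\ge1/2$. Put $s_n=n^\lambda$ if $\lambda>1/2$, and $s_n=(n\log n)^{1/2}$ if $\lambda=1/2$. For $t\in\mathbb R^2$ with $|t|\le1$, let $p^{(n)}=p+ts_n/n$. Its exponent $\lambda_n$ satisfies $(\lambda_n-\lambda)\log n\to0$. Define
\[
\psi_n(v,t)=e^{-\ii vn\rho(p)/s_n}\phi_n(v/s_n;p^{(n)}),\qquad|v|\le\pi s_n .
\]
We first show that, for all derivatives in $t$ of order $r\le3$ and all large $n$,
\begin{equation}\label{eq:dom}
|\partial_t^r\psi_n(v,t)|\le C(1+|v|)^3\exp(-c|v|^{1/2}).
\end{equation}
Since $s_n\log n/n\to0$, Lemma \ref{lem:der} reduces this to $\E e^{-cQ(v/s_n)}\le C\exp(-c'|v|^{1/2})$ under $p^{(n)}$, for $|v|\ge1$. If $\lambda>1/2$, this follows from \eqref{eq:decay}. If $\lambda=1/2$ and $|v|/s_n\ge n^{-1/4}$, then \eqref{eq:decay} gives the bound $Ce^{-c\sqrt n}$, which suffices.

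In the remaining case, apply Lemma \ref{lem:count} to each $b=(2/\varepsilon)^i\le n^{1/4}$. The ranges $[\varepsilon b,b]$ are disjoint, and each contributes at least $cn$ to $\sum w_j^2$. So, outside an event of probability $Ce^{-c\sqrt n}$, the fresh subjects with $w_j\le n^{1/4}$ have $\sum w_j^2\ge cn\log n$. Then $Q(v/s_n)\ge cv^2$. This proves \eqref{eq:dom}.

Next we find the pointwise limit of $\psi_n$. For a general parameter value, let $O_i$ be the total weight of color 1 after $i$ subjects, minus $\rho(2a+i)$. Then
\[
P\{T_1(i+1)=1|\mathscr F(i)\}=\rho+\frac{O_i}{2a+i},\qquad O_{i+1}=\Big(1+\frac\lambda{2a+i}\Big)O_i+\eta_{i+1}.
\]
The $\eta_{i+1}$ are bounded martingale differences with conditional variance $\rho(1-\rho)+O(|O_i|/i)$. Summing shows that $N_1-n\rho$ equals $(O_n-O_0)/\lambda$ plus a martingale with bounded increments. Put $\gamma_n=\prod_{0\le i<n}\{1+\lambda/(2a+i)\}$, so that
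\begin{equation}\label{eq:mart}
O_n/\gamma_n=O_0+\sum_{i\le n}\eta_i/\gamma_i .
\end{equation}
The ratio $\gamma_n/n^\lambda$ converges to a positive continuous function of $\lambda$, uniformly on $[0,1]$.

If $\lambda>1/2$, the series in \eqref{eq:mart} converges almost surely, which gives the limit $W$. Its tail after $m$ terms has second moment $O(m^{1-2\lambda})$, uniformly for $\lambda$ bounded away from $1/2$. The law of the first $m$ steps is continuous in $p$. Hence $\{N_1-n\rho(p^{(n)})\}/s_n\Rightarrow W$ under $p^{(n)}$.

If $\lambda=1/2$, then under $p^{(n)}$ we have $\sum_{i\le n}(\gamma_n/\gamma_i)^2\sim n\log n$, $\max_{i\le n}\gamma_n/\gamma_i=o(s_n)$ and $\E O_i^2\le Ci\log(i+1)$. The martingale central limit theorem gives the same convergence, now with $W\sim\mathcal N(0,4\nu_1\nu_2)$.

In both cases $\psi_n(v,t)\to e^{\ii v\nabla\rho^Tt}\,\E e^{\ii vW}$. By \eqref{eq:dom}, $W$ has a smooth density $f$. By \eqref{eq:dom} and the Arzel\`a--Ascoli theorem, the first two derivatives of $\psi_n$ in $t$ also converge. With $x=\{m-n\rho(p)\}/s_n$, Fourier inversion gives
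\[
s_nP_{p^{(n)}}(N_1=m)=\frac1{2\pi}\int_{-\pi s_n}^{\pi s_n}e^{-\ii vx}\psi_n(v,t)\,dv .
\]
By dominated convergence, this function and its first two derivatives in $t$ at $t=0$ differ by $o(1)$ from those of $f(x-\nabla\rho^Tt)$, uniformly in $m$.

Let $\ell(p)=\log P_p(N_1=m)$, evaluated at the observed $m$. The observed $x$ tends to $W$, almost surely if $\lambda>1/2$ and in distribution if $\lambda=1/2$. Since $f(W)>0$ almost surely,
\begin{equation}\label{eq:ell}
\nabla\ell=O(n/s_n),\qquad\nabla^2\ell=(n/s_n)^2\{(\log f)''(x)\nabla\rho\nabla\rho^T+o(1)\},
\end{equation}
almost surely in the first case and in probability in the second.

The form of the full likelihood gives
\[
\kappa_n(h)=\ell\{p(h)\}-\ell(p)+\sum_kN_k\log\E\exp\{h_k(Y_k-p_k)(N_kp_kq_k)^{-1/2}\},
\]
where $Y_k$ is Bernoulli$(p_k)$ and $N$ is held fixed. Differentiating twice at $h=0$,
\[
\Var[Z|N]=I_2+\Lambda_N^{-1/2}(\nabla^2\ell)\Lambda_N^{-1/2}+\diag\{(1-2p_k)\partial_k\ell/N_k\}.
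\]
By \eqref{eq:ell} the last term is $O(1/s_n)=o(n/s_n^2)$. Direct differentiation shows that $\sqrt n\,\Lambda_N^{-1/2}\nabla\rho$ converges to the vector on the right of the first equation in \eqref{eq:G}. Therefore
\[
\frac{s_n^2}n\mathcal L_n=-\nu_1\nu_2\frac{1+\lambda}{1-\lambda}(\log f)''(x)\,ee^T+o(1).
\]
For $\lambda=1/2$, $(\log f)''=-1/(4\nu_1\nu_2)$, which gives part 2. For $\lambda>1/2$, this is the limit in part 3.

It remains to verify the properties of $f$ when $\lambda>1/2$. Lemma \ref{lem:der} and \eqref{eq:decay} give $|\E e^{\ii vW}|\le C\exp(-c|v|^{1/\lambda})$. As $1/\lambda>1$, $f$ is bounded on the real line and entire. The entire function $ff''-f'^2$ is not identically zero, since otherwise $f$ would be an exponential function. Hence $(\log f)''(W)\ne0$ almost surely.

For positivity, split the forest into its two trees, as in Chauvin, Mailler and Pouyanne (2015). This gives
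\[
W=U^\lambda W_1+(1-U)^\lambda W_2 .
\]
Here $U$ is the Beta$(a,a)$ limiting share of the first tree, $W_k$ is the limit for tree $k$ alone, and the three variables are independent. The preceding arguments apply without change to a single tree. So each $W_k$ has a bounded entire density, which is positive almost everywhere. Given $U$, the density of $W$ is then continuous and positive everywhere. Fatou's lemma and the continuity of $f$ show that $f>0$.

\subsection{Part 4}

The limit of the probability of a gain follows by taking traces in parts 1--3.

Suppose $a\ge1$ and $\lambda>1/2$. We use the induction of Kurtz (1972) for triangular arrays. Let $P_k$ be the probability that exactly $k$ of the first $i$ subjects have color 1, and let $P_k'$ be the same probability for $i+1$ subjects. With $d=\lambda/(2a+i)$,
\[
P_k'=u_kP_k+v_kP_{k-1},\qquad u_k=q_1+d(a+i-k),\qquad v_k=q_2+d(a+k-1).
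\]
Since $a\ge1$, both coefficients are non-negative for $0\le k\le i+1$. If $(P_k)$ is log-concave, then $P_{k-1}P_{k+1}\le P_k^2$, $P_{k-2}P_k\le P_{k-1}^2$ and $P_{k-2}P_{k+1}\le P_{k-1}P_k$. Expanding, for $1\le k\le i$,
\[
(P_k')^2-P_{k-1}'P_{k+1}'\ge d^2(P_k-P_{k-1})^2\ge0 .
\]
So the law of $O_n$ is log-concave on its lattice for every $n$. Its log-linear interpolation is a log-concave function at $L^1$ distance $O(\max_kP_k)$ from its histogram. This distance tends to zero, because $O_n/n^\lambda\to\lambda W$ and $W$ has no atoms. Log-concavity of laws is preserved by weak limits, so $(\log f)''\le0$ everywhere.

Suppose $a<1$, and let $p\to(1,1)$ along any sequence on which $\rho$ converges. For fixed $m$, the first $m$ steps converge in law to those of P\'olya's urn. The uniform tail bound for \eqref{eq:mart} then gives $W+\rho\Rightarrow\mathrm{Beta}(a,a)$. This law is not log-concave. Hence $f$ is not log-concave for any $p$ close enough to $(1,1)$. Since $f$ is smooth and positive, $(\log f)''>0$ on an open interval, and $W$ lies in that interval with positive probability. \hfill$\square$

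\section{Proof of Theorem \ref{thm:cmle}}

With probability tending to one, $\Var[Z|N]$ is positive definite, and then $\kappa_n$ is strictly convex on $\mathbb R^K$. Let $y=O_p(1)$. By \eqref{eq:kappa}, the concave function $h^Ty-\kappa_n(h)$ is within $o_p(1)$ of $h^T(y-\mu_n)-h^TRh/2$, uniformly on compact sets. With probability tending to one it therefore has a unique global maximizer, and this equals
\begin{equation}\label{eq:arg}
R^{-1}(y-\mu_n)+o_p(1).
\end{equation}
The map $h\mapsto p(h)$ is a bijection onto $(0,1)^K$, and $\Lambda_N^{1/2}\{p(h)-p\}=h+o_p(1)$ uniformly on compact sets. Taking $y=Z$ and using \eqref{eq:fam} gives \eqref{eq:cmle}.

Each of $p$, $\hat p$ and $\tilde p$ is $p(h)$ for some $h=O_p(1)$. At such points the Jacobian of $h$ with respect to $p(h)$ is diagonal and equals $\Lambda_N^{1/2}\{I_K+o_p(1)\}$. Also $\nabla^2\kappa_n(h)=R+o_p(1)$. By the chain rule, $J_{S|N}-I_{S|N}$ is diagonal with $k$th entry $O_p(\sqrt{N_k})$. Thus every choice of $H$ satisfies
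\begin{equation}\label{eq:H}
\Lambda_N^{-1/2}H\Lambda_N^{-1/2}=R+o_p(1).
\end{equation}

Put $H_0=\Lambda_N^{1/2}R\Lambda_N^{1/2}$. The matrix $O=H_0^{1/2}\Lambda_N^{-1/2}R^{-1/2}$ is orthogonal and is a function of $N$. By \eqref{eq:H}, $X=H^{1/2}H_0^{-1/2}$ satisfies $X^TX\to I_K$. As a product of positive definite matrices, $X$ has positive eigenvalues. The only orthogonal matrix with non-negative eigenvalues is the identity, so $X\to I_K$ in probability. Therefore
\[
H^{1/2}(\tilde p-p)=OR^{-1/2}(Z-\mu_n)+o_p(1).
\]
By \eqref{eq:kappa}, the conditional law of $R^{-1/2}(Z-\mu_n)$ tends in probability to $\mathcal N(0,I_K)$, which is invariant under $O$. By Markov's inequality, the remainder is also negligible conditionally on $N$. The limiting distribution function is continuous, so the convergence is uniform in $x$. \hfill$\square$

\section{Proof of Theorem \ref{thm:ci}}

Put $\zeta=Z-\mu_n$ and $r=(R^{-1})_{kk}$. By \eqref{eq:cmle} and \eqref{eq:H}, the Wald statistic for $p_k$ is $(R^{-1}\zeta)_k/\sqrt r+o_p(1)$. This proves the first claim.

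We have $\hat p=p(\hat h)$ with $\hat h=Z+o_p(1)$. Standardize a bootstrap replicate in the same way as $Z$. Its conditional cumulant function is $\kappa_n(\hat h+\cdot)-\kappa_n(\hat h)$. By \eqref{eq:kappa}, the two quantiles of its $k$th coordinate are $(\mu_n+RZ)_k\pm z\sqrt{R_{kk}}+o_p(1)$. Substitute these for $Z_k$ and apply \eqref{eq:arg}. On the scale of $h_k$, where the true value is $0$, the endpoints are
\[
(R^{-1}\zeta)_k+r\{R\mu_n-(I_K-R)\zeta\}_k\pm zr\sqrt{R_{kk}}+o_p(1).
\]
By Theorem \ref{thm:info}, the midpoint is asymptotically normal with mean zero and variance
\[
r(2R_{kk}-1)+r^2\{R_{kk}-(R^2)_{kk}\}=\omega_kr^2R_{kk}.
\]
If $R_{kk}=1$, then $R\le I_K$ forces the $k$th row of $R$ to be that of $I_K$, and $\omega_k=1$. If $R_{kk}<1$, then
\[
(2R_{kk}-1)/r<R_{kk}/r\le R_{kk}^2\le(R^2)_{kk},
\]
so $\omega_k<1$. In that case $(R\mu_n)_k$ has positive limiting variance, so $\omega_k>0$. The coverage formula follows. \hfill$\square$

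\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Andersen, E. B. (1970). Asymptotic properties of conditional maximum-likelihood estimators. \emph{J. Roy. Statist. Soc. B} 32, 283--301.
\item Athreya, K. B. and Karlin, S. (1968). Embedding of urn schemes into continuous time Markov branching processes and related limit theorems. \emph{Ann. Math. Statist.} 39, 1801--1817.
\item Chauvin, B., Mailler, C. and Pouyanne, N. (2015). Smoothing equations for large P\'olya urns. \emph{J. Theoret. Probab.} 28, 923--957.
\item Chen, J. and Andrews, I. (2023). Optimal conditional inference in adaptive experiments. arXiv:2309.12162.
\item Durham, S. D., Flournoy, N. and Li, W. (1998). A sequential design for maximizing the probability of a favourable response. \emph{Canad. J. Statist.} 26, 479--495.
\item Gu\'erin, H., Laulin, L. and Raschel, K. (2026). A fixed-point equation approach for the superdiffusive elephant random walk. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 62, 973--1005.
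\item Gu\'erin, H., Laulin, L., Raschel, K. and Simon, T. (2025). On the limit law of the superdiffusive elephant random walk. \emph{Electron. J. Probab.} 30, paper 102.
\item Hu, F. and Zhang, L.-X. (2004). Asymptotic properties of doubly adaptive biased coin designs for multitreatment clinical trials. \emph{Ann. Statist.} 32, 268--301.
\item Janson, S. (2004). Functional limit theorems for multitype branching processes and generalized P\'olya urns. \emph{Stochastic Process. Appl.} 110, 177--245.
\item K\"ursten, R. (2016). Random recursive trees and the elephant random walk. \emph{Phys. Rev. E} 93, 032111.
\item Kurtz, D. C. (1972). A note on concavity properties of triangular arrays of numbers. \emph{J. Combin. Theory A} 13, 135--139.
\item Lane, A. (2019). Conditional information and inference in response-adaptive allocation designs. arXiv:1909.08364.
\item Marschner, I. C. (2021). A general framework for the analysis of adaptive experiments. \emph{Statist. Sci.} 36, 465--492.
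\item May, C. and Flournoy, N. (2009). Asymptotics in response-adaptive designs generated by a two-color, randomly reinforced urn. \emph{Ann. Statist.} 37, 1058--1078.
\item Melfi, V. F., Page, C. and Geraldes, M. (2001). An adaptive randomized design with application to estimation. \emph{Canad. J. Statist.} 29, 107--116.
\item Pemmasani, A. (2026). The bias interval of the elephant random walk. arXiv:2611.14576.
\item Penrose, M. D. and Peres, Y. (2011). Local central limit theorems in stochastic geometry. \emph{Electron. J. Probab.} 16, 2509--2544.
\item R\'enyi, A. (1958). On mixing sequences of sets. \emph{Acta Math. Acad. Sci. Hungar.} 9, 215--228.
\item Smythe, R. T. and Rosenberger, W. F. (1995). Play-the-winner designs, generalized P\'olya urns, and Markov branching processes. \emph{IMS Lecture Notes Monogr. Ser.} 25, 13--22.
\item Sweeting, T. J. (1989). On conditional weak convergence. \emph{J. Theoret. Probab.} 2, 461--474.
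\item Trinas, H. and Valle, G. (2026). A superdiffusive local limit theorem for the elephant random walk and the breakdown of log-concavity. arXiv:2609.14753.
\item Wei, L. J. and Durham, S. (1978). The randomized play-the-winner rule in medical trials. \emph{J. Amer. Statist. Assoc.} 73, 840--843.
\item Wei, L. J., Smythe, R. T., Lin, D. Y. and Park, T. S. (1990). Statistical inference with data-dependent treatment allocation rules. \emph{J. Amer. Statist. Assoc.} 85, 156--162.
\item Zelen, M. (1969). Play the winner rule and the controlled clinical trial. \emph{J. Amer. Statist. Assoc.} 64, 131--146.
\item Zhang, L.-X. (2016). Central limit theorems of a recursive stochastic algorithm with applications to adaptive designs. \emph{Ann. Appl. Probab.} 26, 3630--3658.
\end{list}}

\end{document}
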